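# Greedy Guarantees for Adversarial Submodular Maximization over $p$-Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the classical greedy guarantee for submodular maximization over a $p$-system can be attained against an adversarial sequence of objectives. For every $\varepsilon>0$, we obtain $O(\sqrt T)$ approximate regret with ratio $(1-\varepsilon)/(p+1)$ for monotone functions and $(1-\varepsilon)p/(p+1)^2$ for non-monotone functions. The algorithms access the constraint only through an independence oracle and evaluate the objectives only on feasible sets. They need a single noisy value per round, which may be the value of the set played. They run in polynomial time for fixed $\varepsilon$, and letting $\varepsilon$ decrease slowly gives sublinear regret at the exact ratios, still in polynomial time. To our knowledge, no adversarial guarantee with a ratio depending only on $p$ was known for submodular rewards over general $p$-systems, even with full information.

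## 1 Introduction

Submodular maximization models selection problems with diminishing returns, such as ad assignment, sensor placement and summarization. Many constraints in these problems are $p$-systems. Examples are matchings, set packings, intersections of $p$ matroids and planar subgraphs. When the objective is monotone and known, the greedy algorithm collects a $1/(p+1)$ fraction of the optimum under every such constraint (Fisher et al., 1978). In the adversarial version, a learner picks a feasible set in each of $T$ rounds before learning anything about that round's objective. It is compared with a fraction $\alpha$ of the reward of the best fixed set.

Efficient learners are known for a cardinality constraint and for a single matroid. For general $p$-systems, the results we know of require linear rewards or a stochastic environment. We answer the remaining question: *can the greedy ratio be attained efficiently against adversarial submodular rewards on every $p$-system?* Table 1 places the answer among earlier results.

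**Table 1: Adversarial online maximization in polynomial time.** Logarithmic factors are omitted.

| Rewards | Constraint | Feedback | Reference | Ratio | $\log_T(\text{regret})$ |
|---|---|---|---|---|---|
| Linear | $p$-system | full; bandit | Kakade et al. (2009) | $1/p$ | $1/2$; $2/3$ |
| Monotone | cardinality | bandit | Nikolaou & Terzi (2026) | $1-1/e$ | $1/2$ |
| Monotone | matroid | full | Golovin et al. (2014); Harvey et al. (2020) | $1-1/e-\varepsilon$ | $1/2$ |
| Monotone | matroid | bandit | Wan & Zhang (2026) | $1-1/e$ | $2/3$ |
| Monotone | $p$-system | one noisy query or noisy bandit | **Theorems 1, 2** | $\frac{1-\varepsilon}{p+1}$ | $1/2$ |
| Non-monotone | $p$-system | one noisy query or noisy bandit | **Theorems 1, 2** | $\frac{(1-\varepsilon)p}{(p+1)^2}$ | $1/2$ |
| Monotone | $p$-system | one noisy query; noisy bandit | **Theorem 3** | $\frac1{(1+\sqrt p)^2}$ | $1/2$; $2/3$ |

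Our starting point is the method that Pedramfar et al. (2024) developed for DR-submodular functions on convex sets. They write the offline guarantee with one linear error term per decision and give each decision to an online linear learner. The learners receive raw unbiased estimates, gathered from a randomly permuted block of rounds.

A $p$-system presents an obstacle that is absent on convex sets. The greedy proof charges an optimal element $o$ to the step at which $o$ becomes infeasible. A learner that turns $o$ down can ensure that $o$ has a small marginal value on average over the rounds where it is turned down. The proof needs this on the rounds where $o$ is turned down *and then blocked*, and that event depends on later decisions. We therefore design a randomized greedy procedure whose error terms are linear even though the blocking is not known in advance.

The contributions are as follows.

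1. For monotone rewards we attain the greedy ratio, up to a factor $1-\varepsilon$, with $O(\sqrt T)$ regret under noisy bandit feedback. No efficient learner can exceed the ratio $1/(p+1/2)$ with such regret (Remark 1).
2. The same algorithm handles non-monotone rewards, losing only a further factor $p/(p+1)$.
3. A simpler algorithm with small constants attains the ratio $1/(1+\sqrt p)^2$ for monotone rewards. This is asymptotically optimal as $p$ grows.

The main new device is a rule, computed by simulation and without access to the rewards, that decides when each element may be offered. Its running time is exponential in a power of $1/\varepsilon$, so the first two results are of theoretical interest. Appendix A discusses related work and the origins of the tools.

## 2 Background and Notation

The ground set is $N=\{1,\dots,n\}$. We write $A+e=A\cup\{e\}$ and $f(e\mid A)=f(A+e)-f(A)$. A function $f:2^N\to\mathbb R$ is *submodular* if $f(e\mid A)\ge f(e\mid A')$ whenever $A\subseteq A'$ and $e\notin A'$. It is *monotone* if all marginals are non-negative. The indicator vector of $O\subseteq N$ is $\mathbf 1_O$, and $O_{<o}=\{e\in O:e<o\}$.

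Let $\mathcal I\subseteq2^N$ be non-empty and closed under taking subsets. Its members are called *independent*. A *base* of $A\subseteq N$ is a maximal independent subset of $A$. For $p\ge1$, the family $\mathcal I$ is a *$p$-system* if the sizes of any two bases of the same set differ by a factor of at most $p$.

An element $e$ is *addable* to $A$ if $e\notin A$ and $A+e\in\mathcal I$. We may assume that all singletons are independent and that $p\le n$. Let $r\le n$ be a known upper bound on the size of independent sets.

### 2.1 Problem Setup

An oblivious adversary fixes submodular functions $f_1,\dots,f_T:2^N\to[0,1]$. The learner knows $T$ and $p$ and can test membership in $\mathcal I$. In round $t$ it plays a set $Y_t\in\mathcal I$ and earns $f_t(Y_t)$.

**Assumption 1.** In round $t$, a value query at $A\in\mathcal I$ returns a number in $[-B,B]$, for a known $B\ge1$. Given the earlier answers and the learner's random choices, the answer has mean $f_t(A)$.

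We consider two feedback models.

1. **Full information:** after playing, the learner may query a prescribed number of independent sets.
2. **Noisy bandit:** the learner receives only the answer to one query at $Y_t$.

With $\mathrm{OPT}=\max_{O\in\mathcal I}\sum_tf_t(O)$, the $\alpha$-regret is
$$\mathcal R_\alpha=\alpha\,\mathrm{OPT}-\sum_{t=1}^Tf_t(Y_t).$$

## 3 Proposed Algorithms

We treat two cases with the same algorithm.

- **(A)** All $f_t$ are monotone, and $\alpha=1/(p+1)$.
- **(B)** The $f_t$ need not be monotone, and $\alpha=p/(p+1)^2$.

Fix $\varepsilon\in(0,1]$ and put
$$M=\lceil60/\varepsilon\rceil,\qquad h=1/M,\qquad \delta=T^{-1/2},\qquad \theta_k=(1-h^2)^{k-1}.$$
Let $\kappa(v)=\min\{k\ge1:\theta_k\le v\}$ and $K=\kappa(\delta)+M^3$.

### 3.1 Full Information

The algorithm has four ingredients.

**1. An offline bound with linear error terms.** A *run* imitates threshold greedy in $K$ steps, with threshold $\theta_k$ in step $k$. It never evaluates an objective. Instead, every element $e$ has a *bid* $v_e\in[\delta,1]$ and a *rate* $y_e\in[0,1]$. Once the threshold falls to its bid, the element may be *offered*, and each offer is accepted with probability $hy_e/p$. Lemma 9 gives the greedy guarantee for the resulting set, for arbitrary $y$ and $v$, up to one linear regret term in $y$ and one in $v$.

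**2. Gates.** Each offer gives an element an *exposure* of $h$. The *balance* of the element is its expected future exposure minus the probability that it is left out of the final set. We need two properties.

- The balance is never positive. This ensures that a fall in the element's marginal value cannot hurt us, however it is correlated with blocking.
- The balance is nearly zero unless the element is being offered or is blocked. This justifies lowering the threshold.

To enforce both, we simulate $M$ continuations of each step, one after another. An element's *gate* opens only when the earlier continuations have left it short of exposure. The simulation restarts at randomly shifted intervals of $M^3$ steps, which keeps its depth independent of $n$ and $T$.

> **Algorithm 1: $\mathrm{Run}(y,v)$**
>
> 1. Draw $\sigma$ uniformly from $\{0,\dots,M^3-1\}$. Cut the steps $1,\dots,K$ into *stages* after every $k\equiv\sigma\pmod{M^3}$. The *window* of $e$ consists of the steps from $\kappa_e=\kappa(v_e)$ to the last step $\lambda_e$ of the stage containing $\kappa_e$. Set $S_0=\emptyset$.
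> 2. For each stage $\{k_0+1,\dots,k_1\}$ in order:
>    - Create a root $u$ at level $k_0$ with $S(u)=S_{k_0}$, and call $\mathrm{Grow}(u)$.
>    - Choose a leaf uniformly at random, and let $u_{k_0},\dots,u_{k_1}$ be the path to it.
>    - For each step $k$ of the stage, record $S_k=S(u_k)$, $\tau_{e,k}=\tau_e(u_k)$ and $A_{e,k}=A_e(u_k)$.
> 3. Return $S=S_K$ and the records.
>
> **$\mathrm{Grow}(u)$.** If $u$ has level $k_1$, set $\rho_e(u)=-\mathbf 1[e\notin S(u)]$ for all $e$ and return. Otherwise let $k-1$ be its level, set local counters $C_e=0$, and do the following $M$ times.
>
> - Create a child $c$ with $S(c)=S(u)$. The gate of $e$ at $c$ is *open* if $k$ is in the window of $e$ and $C_e\le-h$.
> - For $e=1,\dots,n$, let $A_e(c)$ be the current $S(c)$. If the gate is open and $e$ is addable to $A_e(c)$, offer $e$: set $\tau_e(c)=h$ and add $e$ to $S(c)$ with probability $hy_e/p$. Otherwise set $\tau_e(c)=0$.
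> - Call $\mathrm{Grow}(c)$, then add $\tau_e(c)+\rho_e(c)$ to $C_e$ for all $e$.
>
> Finally set $\rho_e(u)=C_e/M$ for all $e$.

All sets remember the order in which their elements were added. For a run, we write
$$\tau_e=\sum_k\tau_{e,k},\qquad Z_e=\tau_e-\mathbf 1[e\notin S].$$

**3. Meta-actions.** Each bid and each rate is chosen by its own one-dimensional online gradient learner. The loss of the bid $v_e$ has the unbiased estimate $(Z_e+4h)v_e$, which does not involve the rewards. The bid learners can therefore be trained in simulation. Below, $\Pi$ denotes Euclidean projection.

> **Algorithm 2: $\mathrm{Sample}(y)$**
>
> Let $J=4M^4T$ and $v^1=(1,\dots,1)$. For $j=1,\dots,J$, execute $\mathrm{Run}(y,v^j)$, obtain its values $Z_e^j$, and set
> $$v_e^{j+1}=\Pi_{[\delta,1]}\Big(v_e^j-\frac{Z_e^j+4h}{2M^2\sqrt J}\Big).$$
> Return one of the $J$ runs, chosen uniformly at random.

**4. Random permutations.** The rate learners need real feedback. We split the rounds into $Q=T/L$ blocks of length $L$, appending zero functions if $L$ does not divide $T$. All $n$ queries of a block are determined before it starts. A random permutation assigns them to rounds, so each answer is unbiased for the average objective of the block.

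> **Algorithm 3: Meta-Greedy**
>
> Let $y_1=0$ and $\eta=\sqrt{r/(nQ)}/(5B)$. For each block $q=1,\dots,Q$:
>
> 1. Obtain a run from $\mathrm{Sample}(y_q)$, and call its final set $S^q$.
> 2. For each $e$ with $\tau_e>0$, draw $k_e$ uniformly from $\{k:\tau_{e,k}=h\}$ and $s_e$ uniformly from $\{\pm1\}$. Let $X_e=A_{e,k_e}+e$ if $s_e=1$, and $X_e=A_{e,k_e}$ otherwise. If $\tau_e=0$, let $X_e=\emptyset$ and $k_e=s_e=1$.
> 3. Draw a uniformly random ordering $t_1,\dots,t_L$ of the rounds of the block.
> 4. Play $S^q$ throughout the block. In round $t_l$, query $X_e$ for every $e\equiv l\pmod L$, and call the answer $\tilde f_e$.
> 5. Set $g_{q,e}=\tau_e(2s_e\tilde f_e-\theta_{k_e})$ and $y_{q+1}=\Pi_{[0,1]^n}(y_q+\eta g_q)$.

Every set played or queried is independent.

### 3.2 Bandit Feedback

For bandit feedback we take $L\ge n$ and change only line 4. In round $t_e$, for $e=1,\dots,n$, the learner plays $X_e$ and uses its feedback as $\tilde f_e$. In the other $L-n$ rounds it plays $S^q$.

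### 3.3 A Version without Gates

The *simple* algorithm differs in three places.

- A run scans the elements once, in non-increasing order of bids $v_e\in[0,1]$. If $e$ is addable to the current set $A_e$, it is offered with exposure $\tau_e=\sqrt p$ and accepted with probability $y_e/\sqrt p$. Otherwise $\tau_e=0$.
- Sample uses $J=\lceil pT\rceil$, the values $Z_e=\tau_e-\mathbf 1[\tau_e=0]$, and the update $v_e^{j+1}=\Pi_{[0,1]}(v_e^j-Z_e^j/\sqrt{pJ})$.
- Algorithm 3 uses $A_e$ and $v_e$ in place of $A_{e,k_e}$ and $\theta_{k_e}$, and $\eta=\sqrt{r/(pnQ)}/(3B)$.

## 4 $\alpha$-Regret Guarantees

**Theorem 1.** *In cases (A) and (B), Algorithm 3 makes at most $\lceil n/L\rceil$ value queries per round and satisfies*
$$\mathbb E[\mathcal R_{(1-\varepsilon)\alpha}]\le\frac{7B\sqrt{rnLT}}{p+1}.$$
*Each block takes $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\,nT\log(2T)$ operations and independence tests.*

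See Appendix D for the proof. The choice $L=1$ gives regret $O(B\sqrt{rnT}/p)$ with $n$ queries per round. The choice $L=n$ gives $O(Bn\sqrt{rT}/p)$ with one query per round.

**Theorem 2.** *In cases (A) and (B), the bandit algorithm with $L=Mn$ satisfies*
$$\mathbb E[\mathcal R_{(1-\varepsilon)\alpha}]\le\frac{55Bn}{p+1}\sqrt{\frac{rT}{\varepsilon}}.$$

See Appendix E for the proof. For $T\ge3$, take $\varepsilon=(\ln T)^{-1/4}$. A block then takes time $nT^{1+o(1)}$, and
$$\mathbb E[\mathcal R_\alpha]\le T(\ln T)^{-1/4}+O\big(Bn\sqrt{rT}\,(\ln T)^{1/8}\big)=o(T).$$
Thus the exact ratios $1/(p+1)$ and $p/(p+1)^2$ admit sublinear regret in polynomial time.

**Theorem 3.** *For monotone rewards and $\alpha_0=1/(1+\sqrt p)^2$, the simple algorithm takes $O(pTn\log(2n))$ operations and independence tests per block. With full information it satisfies*
$$\mathbb E[\mathcal R_{\alpha_0}]\le\frac{4B\sqrt{rnLT}}{1+\sqrt p}.$$
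*With bandit feedback and $L\ge n$, the bound increases by $nT/L$.*

See Appendix F for the proof. The choice $L=n\lceil T^{1/3}\rceil$ gives bandit regret $O(Bn\sqrt r\,T^{2/3})$.

**Remark 1.** For a fixed integer $p$, no offline algorithm with polynomially many value and independence queries attains a constant ratio above $1/(p+1/2)$ for monotone functions on $p$-systems (Feldman et al., 2017; 2023). This limit also applies to any learner with $\mathrm{poly}(n,T)$ queries and regret $\mathrm{poly}(n)T^{1-c}$, where $c>0$. To see this, run the learner on the constant sequence $f/f(N)$, whose optimum per round is at least $1/n$. After polynomially many rounds, output the set of a random round.

We do not determine whether the exact ratio $1/(p+1)$ admits regret $\mathrm{poly}(n)T^{1-c}$ in polynomial time.

## A Details of Related Works

### A.1 Offline maximization over $p$-systems

Fisher et al. (1978) analyzed greedy, and Badanidiyuru and Vondrák (2014) introduced the version with geometrically decreasing thresholds. For non-monotone functions, Feldman et al. (2017) accepted elements at random to obtain the ratio $p/(p+1)^2$ on the subclass of $p$-extendible systems. On general $p$-systems, Feldman et al. (2023) and Cui et al. (2021) obtain $1/(p+O(\sqrt p))$. Local search improves on greedy for matroid intersections (Lee et al., 2010; Feldman & Ward, 2026), and we do not match those ratios. All these algorithms evaluate the objective while building the solution.

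### A.2 Online maximization

Meta-actions are due to Streeter and Golovin (2008), and Zhang et al. (2019) brought randomly permuted blocks to this area. The combination we use, with a free block length and no variance reduction, is that of Pedramfar et al. (2024). Niazadeh et al. (2021) convert greedy algorithms whose individual steps reduce to Blackwell approachability. We know of no such reduction for the greedy algorithm on a $p$-system.

The closest results are the matroid algorithms in Table 1. They use the matroid polytope or matroid exchanges, and their ratio is better than ours when $p=1$. For some subclasses of $p$-systems, an online continuous algorithm can be followed by a monotone contention resolution scheme (Chekuri et al., 2014). That route needs a tractable relaxation, a scheme for it, and values at dependent sets. Takemori et al. (2020) and Nie et al. (2023) treat stochastic environments.

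Lemma 10 is a linearization in the sense of Pedramfar and Aggarwal (2024). See also arXiv:2612.26992 on linearizations for combinatorial bandits.

### A.3 Origins of the other tools

Viewing elements as no-regret bidders in a greedy auction comes from Lucier and Borodin (2010). The random greedy scan of Section 3.3 is close to the correlation gap argument of Yan (2011). The simulation tree resembles sparse sampling (Kearns et al., 2002). Restarting a learner at each node recalls the reductions of Dagan et al. (2024) and Peng and Rubinstein (2024). The random cuts are an instance of shifting (Hochbaum & Maass, 1985).

## B Useful Lemmas

**Lemma 1** (Zinkevich, 2003). *Let $\mathcal K$ be closed and convex, let $x_1\in\mathcal K$, and let $x_{j+1}=\Pi_{\mathcal K}(x_j+\eta g_j)$. For all vectors $g_j$ and all $x\in\mathcal K$,*
$$\sum_j\langle g_j,x-x_j\rangle\le\frac{\|x-x_1\|^2}{2\eta}+\frac\eta2\sum_j\|g_j\|^2.$$

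**Lemma 2** (Buchbinder et al., 2014). *Let $g$ be non-negative and submodular. If a random set $S$ contains each element with probability at most $\mu$, then $\mathbb Eg(S)\ge(1-\mu)g(\emptyset)$.*

**Lemma 3** (Feige et al., 2011). *Let $f$ be non-negative and submodular, and let $O'$ be a uniformly random subset of $O$. Then $\mathbb Ef(O')\ge\frac14\max_{A\subseteq O}f(A)$.*

The next lemma is the usual counting step in the analysis of greedy.

**Lemma 4.** *Let $S=\{e_1,\dots,e_m\}\in\mathcal I$ and $b_1\ge\dots\ge b_m\ge0$. For $o\notin S$, let $\beta_o=b_i$ for the least $i$ with $\{e_1,\dots,e_i,o\}\notin\mathcal I$. Let $\beta_o=0$ if there is no such $i$ or if $o\in S$. Then $\sum_{o\in O}\beta_o\le p\sum_ib_i$ for every $O\in\mathcal I$.*

*Proof.* Let $O_i=\{o\in O\setminus S:\{e_1,\dots,e_i,o\}\notin\mathcal I\}$. The set $\{e_1,\dots,e_i\}$ is a base of its union with $O_i$, and $O_i$ is independent. Hence $|O_i|\le pi$. With $b_{m+1}=0$,
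$$\sum_{o\in O}\beta_o=\sum_i(b_i-b_{i+1})|O_i|\le p\sum_ii\,(b_i-b_{i+1})=p\sum_ib_i.\qquad\square$$

## C Offline

In Lemmas 5–9, the vectors $y$ and $v$ are fixed and expectations are over $\mathrm{Run}(y,v)$. A term with a factor $\tau_{e,k}=0$ is read as zero. Put $\zeta_e=\mathbb EZ_e$.

Assign to each element of $S$ the threshold of the step that added it, and let $\Theta$ be the sum of these thresholds. Define $\beta_e$ from them as in Lemma 4. Thus $\beta_e=\theta_k$ if $e\notin S$ and $e$ stops being addable during step $k$.

When considering one element $e$, we write $\kappa=\kappa_e$ and $\lambda=\lambda_e$ and work in the tree of the stage containing its window. Let $\mathcal H$ be the $\sigma$-algebra generated by the shift, the earlier stages and this whole tree. Given $\mathcal H$, the path $(u_k)$ moves to a uniformly random child at each step. Write $\rho_k=\rho_e(u_k)$.

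### C.1 Properties of a run

**Lemma 5.** *Every node $u$ satisfies $-1\le\rho_e(u)\le0$. Suppose that the children of $u$ belong to a step in the window of $e$, and that the gate of $e$ is open at a fraction $\nu(u)$ of them. Then*
$$-\rho_e(u)\le\nu(u)+h+h^2.$$

*Proof.* The first claim holds at the leaves, and we argue upwards. A child with a closed gate changes $C_e$ by an amount in $[-1,0]$. A child with an open gate changes it by an amount in $[-1,h]$, and in that case $C_e\le-h$ beforehand. So $C_e$ never becomes positive, and it ends at $-M$ or above.

For the second claim, note that the gate is closed at the first child. Just before the last child with a closed gate, $C_e>-h$. That child and each of the at most $M\nu(u)$ later children lower $C_e$ by at most $1$. Hence $M\rho_e(u)\ge-h-1-M\nu(u)$. $\square$

**Lemma 6.** *The following hold for each element $e$.*

*(a) For every real function $\psi$,*
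$$\mathbb E\sum_k\mathbf 1[e\text{ is added in step }k]\,\psi(k,A_{e,k})=\frac{y_e}p\,\mathbb E\sum_k\tau_{e,k}\,\psi(k,A_{e,k}).$$

*(b) Let $\phi$ be a bounded $\mathcal H$-measurable labelling of the nodes, and put $\phi_k=\phi(u_k)$. Then*
$$\mathbb E\Big[\sum_{k=\kappa}^\lambda\tau_{e,k}\phi_{k-1}-\mathbf 1[e\notin S]\phi_\lambda\Big]=\mathbb E\Big[\phi_{\kappa-1}\rho_{\kappa-1}+\sum_{k=\kappa}^\lambda(\phi_k-\phi_{k-1})\rho_k\Big].$$

*(c) We have $\zeta_e=\mathbb E\rho_{\kappa-1}\in[-1,0]$, $\ \mathbb E\tau_e\le1$, $\ \mathbb E\tau_e^2\le2+h$, and $\Pr[e\in S]\le1/(p+1)$.*

*Proof.* (a) Condition on the shift and the earlier stages, and fix a position $c$ in the tree. Both $\tau_e(c)$ and $A_e(c)$ are determined before the coin for $e$ at $c$ is tossed. Given everything generated until then, $e$ is added at $c$ with probability $\tau_e(c)y_e/p$. This gives the identity for the single position $c$. The path is drawn independently of the tree and visits a position of depth $d$ with probability $M^{-d}$. Summing with these weights proves (a).

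(b) By the definition of the balance, $\mathbb E[\tau_{e,k}+\rho_k\mid\mathcal H,u_{k-1}]=\rho_{k-1}$. Therefore
$$\mathbb E[\tau_{e,k}\phi_{k-1}\mid\mathcal H]=\mathbb E\big[\phi_{k-1}\rho_{k-1}-\phi_k\rho_k+(\phi_k-\phi_{k-1})\rho_k\mid\mathcal H\big].$$
Sum over the window. Since $e$ is never offered after step $\lambda$, we have $\rho_\lambda=-\mathbf 1[e\notin S]$, and (b) follows.

(c) Taking $\phi\equiv1$ in (b) gives $\zeta_e=\mathbb E\rho_{\kappa-1}$, which lies in $[-1,0]$ by Lemma 5. Thus $\mathbb E\tau_e\le\Pr[e\notin S]\le1$. Taking $\psi\equiv1$ in (a) gives $\Pr[e\in S]\le\Pr[e\notin S]/p$, which is the last claim.

For $k$ in the window,
$$\mathbb E\Big[\sum_{k'>k}\tau_{e,k'}\,\Big|\,\mathcal H,u_k\Big]=\rho_k+\Pr[e\notin S\mid\mathcal H,u_k]\le1.$$
Hence $\mathbb E\tau_e^2=\mathbb E\sum_k\tau_{e,k}\big(\tau_{e,k}+2\sum_{k'>k}\tau_{e,k'}\big)\le(h+2)\,\mathbb E\tau_e\le 2+h$. $\square$

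### C.2 Thresholds and marginal values

We first compare the thresholds at which an element is offered with the threshold at which it is blocked.

**Lemma 7.** *For each element $e$,*
$$\mathbb E\sum_k\tau_{e,k}\theta_k\le\mathbb E\beta_e+v_e(\zeta_e+4h).$$

*Proof.* Let $\phi_{\kappa-1}=\theta_\kappa$. For $\kappa\le k\le\lambda$, let
$$\phi_k=\begin{cases}\phi_{k-1}&\text{if $e$ is not addable to }S_k,\\ \theta_{k+1}&\text{if $e$ is addable to $S_k$ and }k<\lambda,\\0&\text{if $e$ is addable to $S_k$ and }k=\lambda.\end{cases}$$
An element that is not addable never becomes addable again. So $\tau_{e,k}\ne0$ implies $\phi_{k-1}=\theta_k$.

We also have $\mathbf 1[e\notin S]\phi_\lambda\le\beta_e$. Indeed, if $e\notin S$ stops being addable in a step $k\le\lambda$, then $\phi_\lambda=\theta_{\max(k,\kappa)}\le\theta_k=\beta_e$. If $e$ is still addable to $S_\lambda$, then $\phi_\lambda=0$. Lemma 6(b) now gives
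$$\mathbb E\sum_k\tau_{e,k}\theta_k-\mathbb E\beta_e\le\theta_\kappa\zeta_e+\mathbb E\sum_{k=\kappa}^\lambda(\phi_{k-1}-\phi_k)(-\rho_k).\tag{1}$$
We bound the right side in three parts.

*The first term.* Since $(1-h^2)v_e\le\theta_\kappa\le v_e$ and $\zeta_e\in[-1,0]$, it is at most $v_e\zeta_e+h^2v_e$.

*The terms with $k<\lambda$.* The difference $\phi_{k-1}-\phi_k$ equals $h^2\theta_k\le h^2v_e$ if $e$ is addable to $S_k$, and it is zero otherwise. These differences sum to at most $v_e$. By Lemma 5, the terms contribute at most
$$(h+h^2)v_e+h^2v_e\;\mathbb E\sum_{k=\kappa}^{\lambda-1}\mathbf 1[e\text{ is addable to }S_k]\,\nu(u_k).$$
The last expectation is at most the expected number of steps on the path that start with $e$ addable and its gate open. In such a step, $e$ is either offered or blocked before its turn. The latter happens at most once. So the expectation is at most $\mathbb E\tau_e/h+1\le1/h+1$, and these terms total at most $2(h+h^2)v_e$.

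*The term with $k=\lambda$.* It is at most $\mathbb E\theta_\lambda$. Since $\kappa+M^3\le K$, the random shift makes $\lambda-\kappa$ uniform on $\{0,\dots,M^3-1\}$. Hence
$$\mathbb E\theta_\lambda\le\theta_\kappa h^3\sum_{i\ge0}(1-h^2)^i\le hv_e.$$

Altogether, the right side of (1) is at most $v_e(\zeta_e+3h+3h^2)\le v_e(\zeta_e+4h)$. $\square$

Now fix a submodular $f:2^N\to[0,1]$ and $O\in\mathcal I$. For $o\in O$ and a set $A$ not containing $o$, put
$$w_o=f(o\mid O_{<o}),\qquad D_o(A)=w_o-f(o\mid A\cup O_{<o}),\qquad U_o=\mathbb E\big[\mathbf 1[o\notin S]\,D_o(S)\big].$$
By submodularity, $D_o$ is non-negative and non-decreasing, and
$$f(o\mid A)\ge w_o-D_o(A).\tag{2}$$

**Lemma 8.** *For each $o\in O$,*
$$\mathbb E\sum_k\tau_{o,k}f(o\mid A_{o,k})\ge w_o\zeta_o+\mathbb Ef(o\mid S\cup O_{<o})-3hU_o.$$

*Proof.* Let $V=\mathbb E\sum_k\tau_{o,k}D_o(A_{o,k})$. Let $S_k^-$ be the part of $S_k$ added before $o$, or all of $S_k$ if $o\notin S_k$. Put $\phi_k=D_o(S_k^-)$, which is non-negative and non-decreasing in $k$.

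If $\tau_{o,k}\ne0$, then $A_{o,k}\subseteq S_k^-$. Since $\tau_{o,k}\le h$,
$$V\le\mathbb E\sum_k\tau_{o,k}\phi_k\le\mathbb E\sum_k\tau_{o,k}\phi_{k-1}+h\,\mathbb E\phi_\lambda.$$
All balances are non-positive, so the right side of Lemma 6(b) is non-positive. Therefore
$$\mathbb E\sum_k\tau_{o,k}\phi_{k-1}\le\mathbb E\big[\mathbf 1[o\notin S]\phi_\lambda\big]\le U_o.$$
If $o$ is added in step $k$, then $\phi_\lambda=D_o(A_{o,k})$. Lemma 6(a) thus gives $\mathbb E[\mathbf 1[o\in S]\phi_\lambda]=(y_o/p)V\le V$. It follows that $V\le U_o+h(U_o+V)$, and so
$$V\le\frac{1+h}{1-h}\,U_o\le(1+3h)U_o.$$

By (2), the left side of the lemma is at least $w_o\mathbb E\tau_o-V$. To finish, substitute $\mathbb E\tau_o=\zeta_o+\Pr[o\notin S]$ and use
$$w_o\Pr[o\notin S]-U_o=\mathbb Ef(o\mid S\cup O_{<o}).$$
This identity holds because the marginal on the right is zero when $o\in S$. $\square$

### C.3 The offline bound

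Define
$$G_e=\mathbb E\sum_k\tau_{e,k}\big(f(e\mid A_{e,k})-\theta_k\big),\qquad v_o^*=\max(w_o,\delta),\qquad W_f=\sum_{o\in O}\max(w_o,0).$$
The vector $G$ does not depend on $O$, and $v_o^*\in[\delta,1]$.

**Lemma 9.** *The output of $\mathrm{Run}(y,v)$ satisfies*
$$(p+1+3h)\,\mathbb Ef(S)\ge\mathbb Ef(S\cup O)-7hW_f-4h\delta r-\langle G,\mathbf 1_O-y\rangle-\sum_{o\in O}(\zeta_o+4h)(v_o-v_o^*).$$

*Proof.* Apply Lemma 6(a) with $\psi(k,A)=f(e\mid A)-\theta_k$ and sum over $e$. The marginals telescope, and $f(\emptyset)\ge0$, so
$$\langle G,y\rangle=p\,\mathbb E[f(S)-f(\emptyset)-\Theta]\le p\,\mathbb Ef(S)-p\,\mathbb E\Theta.\tag{3}$$
Another telescoping sum gives $\sum_{o\in O}f(o\mid S\cup O_{<o})=f(S\cup O)-f(S)$. Consequently
$$\sum_{o\in O}U_o=\mathbb E\Big[\sum_{o\in O\setminus S}w_o-f(S\cup O)+f(S)\Big]\le W_f+\mathbb Ef(S).$$
Subtract Lemma 7 from Lemma 8, sum over $O$, and use $\sum_{o\in O}\beta_o\le p\Theta$ from Lemma 4:
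$$\langle G,\mathbf 1_O\rangle\ge\mathbb Ef(S\cup O)-(1+3h)\mathbb Ef(S)-3hW_f-p\,\mathbb E\Theta+\sum_{o\in O}\big(w_o\zeta_o-v_o(\zeta_o+4h)\big).\tag{4}$$
Since $\zeta_o\le0$ and $w_o\le v_o^*$, we have $w_o\zeta_o\ge v_o^*(\zeta_o+4h)-4hv_o^*$. Also $\sum_{o\in O}v_o^*\le W_f+\delta r$. Insert these two bounds in (4) and subtract (3). The terms $p\,\mathbb E\Theta$ cancel, and the claim follows. $\square$

Let $G(f,y)$ be defined like $G$, with the expectation taken over the run returned by $\mathrm{Sample}(y)$.

**Lemma 10.** *The run returned by $\mathrm{Sample}(y)$ satisfies $\mathbb E\tau_e^2\le2+h$ for all $e$. Moreover,*
$$(p+1+3h)\,\mathbb Ef(S)\ge(p+1)\alpha\,f(O)-7hW_f-2\delta r-\langle G(f,y),\mathbf 1_O-y\rangle,$$
*where $\alpha$ is as in case (B), or as in case (A) if $f$ is monotone.*

*Proof.* Given the earlier runs, the $j$-th run is an execution of $\mathrm{Run}(y,v^j)$ with $v^j$ fixed. So Lemmas 6(c) and 9 apply to it conditionally, and we average them over $j$. The bid term of an element $o$ becomes
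$$\frac1J\,\mathbb E\sum_{j=1}^J(Z_o^j+4h)(v_o^j-v_o^*).$$
A window has at most $M^3$ steps, so $|Z_o^j+4h|\le2M^2$. By Lemma 1, the display is at most $2M^2/\sqrt J=\delta$. The bid terms and the term $4h\delta r$ therefore total at most $2\delta r$.

If $f$ is monotone, then $f(S\cup O)\ge f(O)$. In general, $\Pr[e\in S]\le1/(p+1)$ for all $e$. Lemma 2 with $g(A)=f(A\cup O)$ then gives $\mathbb Ef(S\cup O)\ge\frac p{p+1}f(O)$. $\square$

## D Proof of Theorem 1

Let $O$ attain $\mathrm{OPT}$. Let $\bar f_q$ be the average of the functions in block $q$. It is submodular with values in $[0,1]$, and it is monotone in case (A). The expected reward of Algorithm 3 is
$$\mathrm{ALG}=L\sum_q\mathbb E\bar f_q(S^q).$$

Let $\mathcal F_q$ be the history before block $q$. Condition on $\mathcal F_q$, the returned run, $k_e$ and $s_e$. The round in which $X_e$ is queried is uniform in the block, so $\tilde f_e$ has conditional mean $\bar f_q(X_e)$. When $\tau_e>0$, averaging $2s_e\bar f_q(X_e)$ over $s_e$ gives $\bar f_q(e\mid A_{e,k_e})$. Averaging over $k_e$ and then over the run yields
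$$\mathbb E[g_q\mid\mathcal F_q]=G(\bar f_q,y_q).$$

We also have $\mathbb Eg_{q,e}^2\le(2B+1)^2(2+h)\le25B^2$. Since $\|\mathbf 1_O-y_1\|^2\le r$, Lemma 1 gives
$$\sum_q\mathbb E\langle G(\bar f_q,y_q),\mathbf 1_O-y_q\rangle=\mathbb E\sum_q\langle g_q,\mathbf 1_O-y_q\rangle\le5B\sqrt{rnQ}.\tag{5}$$

Next we bound $W_f$. Let $O^+=\{o\in O:w_o>0\}$. Submodularity gives $W_f\le f(O^+)-f(\emptyset)$. By Lemma 3, this is at most $4\,\mathbb Ef(O')$ for a uniformly random $O'\subseteq O$. Every subset of $O$ is independent, so
$$L\sum_qW_{\bar f_q}\le4\,\mathbb E\sum_tf_t(O')\le4\,\mathrm{OPT}.\tag{6}$$

Apply Lemma 10 to $\bar f_q$ conditionally on $\mathcal F_q$, multiply by $L$, and sum over the blocks. By (5) and (6),
$$(p+1+3h)\,\mathrm{ALG}\ge\big((p+1)\alpha-28h\big)\mathrm{OPT}-2r\sqrt T-5B\sqrt{rnLT}.$$
In both cases $(p+1)\alpha\ge1/2$, so the coefficient of $\mathrm{OPT}$ is at least $(p+1)\alpha(1-56h)\ge0$. Moreover, $r\le B\sqrt{rnL}$ and $(p+1)/(p+1+3h)\ge1-2h$. Hence
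$$\mathrm{ALG}\ge(1-58h)\,\alpha\,\mathrm{OPT}-\frac{7B\sqrt{rnLT}}{p+1}.\tag{7}$$
Since $58h\le\varepsilon$, the regret bound follows.

For the running time, $K=O(M^3+M^2\log T)$, so a run has $O(\log(2T))$ stages. Each stage has at most $2M^{M^3}$ nodes, and each node takes $O(n)$ operations and independence tests. A block uses $4M^4T$ runs. $\square$

## E Proof of Theorem 2

The bandit algorithm makes the same queries in the same rounds as Algorithm 3. Hence (7) still holds for $\mathrm{ALG}=L\sum_q\mathbb E\bar f_q(S^q)$.

Given $S^q$, each round of block $q$ is assigned to $S^q$ with probability $1-n/L=1-h$. The other rounds have non-negative rewards. The expected reward is therefore at least
$$(1-h)\,\mathrm{ALG}\ge(1-59h)\,\alpha\,\mathrm{OPT}-\frac{7Bn\sqrt{rMT}}{p+1}.$$
The theorem follows from $59h\le\varepsilon$, $M\le61/\varepsilon$ and $7\sqrt{61}<55$. $\square$

## F Proof of Theorem 3

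Let $a=\sqrt p$. Fix $y$, $v$, a monotone submodular $f:2^N\to[0,1]$ and $O\in\mathcal I$. Keep $w_o$ and $D_o$ from Appendix C. For a simple run, redefine
$$G_e=\mathbb E\big[\tau_e(f(e\mid A_e)-v_e)\big],\qquad\Theta=\sum_{e\in S}v_e,\qquad\zeta_e=\mathbb EZ_e,\qquad v_o^*=\frac{a\,w_o}{a+1}\in[0,1].$$
At its turn, $e$ is added with probability $\tau_ey_e/p$. So $\langle G,y\rangle=p\,\mathbb E[f(S)-f(\emptyset)-\Theta]$, as in (3).

Since $\Pr[\tau_o=0]=1-\mathbb E\tau_o/a$, we can express $\mathbb E\tau_o$ in two ways:
$$\mathbb E\tau_o=\frac a{a+1}(1+\zeta_o)=\zeta_o+\Pr[\tau_o=0].$$
By (2), $G_o\ge(w_o-v_o)\mathbb E\tau_o-a\,\mathbb ED_o(A_o)$. Use the first expression for the term with $w_o$ and the second for the term with $v_o$:
$$G_o\ge v_o^*-\zeta_o(v_o-v_o^*)-v_o\Pr[\tau_o=0]-a\,\mathbb ED_o(A_o).\tag{8}$$

If $o$ is not offered, it was blocked by the addition of an element with bid at least $v_o$. Lemma 4, with the bids as the numbers $b_i$, gives $\sum_{o\in O}v_o\mathbf 1[\tau_o=0]\le p\Theta$. By monotonicity and submodularity,
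$$\sum_{o\in O}D_o(A_o)\le\sum_{o\in O}\big(w_o-f(o\mid S\cup O_{<o})\big)=f(O)-f(\emptyset)-f(S\cup O)+f(S)\le f(S).$$
Sum (8) over $O$ and subtract the identity for $\langle G,y\rangle$. The term $f(\emptyset)$ appears with coefficient $p-a/(a+1)\ge0$ and can be dropped. We obtain
$$(p+a)\,\mathbb Ef(S)\ge\frac a{a+1}f(O)-\langle G,\mathbf 1_O-y\rangle-\sum_{o\in O}\zeta_o(v_o-v_o^*).$$

As $|Z_e|\le a$, Lemma 1 bounds the average bid term of each element in Sample by $\sqrt{p/J}\le T^{-1/2}$. The estimates $g_q$ are unbiased as in Appendix D, and $g_{q,e}^2\le9B^2p$. So (5) holds with right side $3B\sqrt{prnQ}$. Summing over the blocks gives
$$(p+a)\,\mathrm{ALG}\ge\frac a{a+1}\,\mathrm{OPT}-r\sqrt T-3B\sqrt{prnLT}.$$
Dividing by $p+a=a(a+1)$ proves the full-information bound. The bandit version plays a different set in at most $nQ=nT/L$ rounds and loses at most $1$ in each. Finally, each of the $\lceil pT\rceil$ runs in a block consists of one sort and one scan. $\square$
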